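# ON INTERPOLATION BY RBF NEURAL NETWORKS WITH FIXED CENTROIDS IN NON-EUCLIDEAN NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether radial basis function (RBF) neural networks with finitely many fixed centroids can interpolate arbitrary data on every finite subset of $\mathbb R^d$. The answer depends on the norm. For the $\ell_p$ norm with irrational $p$, the least number of centroids lies between $2^dd!$ and $2^dd!+d(d-1)(2d-1)$, although no number is enough for $p=2$. For prescribed centroids in general position and a typical norm, the threshold is exactly $2d+1$.

*Mathematics Subject Classification.* 41A05, 41A30, 41A63, 52A21.

*Key words and phrases.* radial basis function, closed path, cycle, interpolation, linear superposition.

## 1. Introduction

RBF neural networks go back to Broomhead and Lowe [7], who proposed them as a tool for multivariate interpolation. A hidden node of such a network sees the input only through its distance to a centroid. Fix a norm $\|\cdot\|$ on $\mathbb R^d$, $d\ge2$, a set of centroids $C=\{c_1,\dots,c_k\}$ and a continuous nonpolynomial activation function $g$. We consider the networks

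$$\mathcal G(g,C)=\operatorname{span}\left\{g\left(\frac{\|x-c_i\|}{\sigma}-\theta\right):\ \sigma\ne0,\ \theta\in\mathbb R,\ 1\le i\le k\right\}.\tag{1.1}$$

For $k=2$, Asgarova and Maharov [2] expressed the error of uniform approximation from this class, under certain conditions, through *closed paths*. These are finite configurations on which the values of every network satisfy a linear relation. Their definition involves only equalities of distances, so it makes sense in any norm. This suggests a question: *can finitely many centroids remove all such configurations from the whole space, and does the norm matter?* When they can, one set of centroids, chosen in advance, interpolates data sets of every size.

In the Euclidean norm this is impossible. Our main result, Theorem 3.1, shows that it is possible in the $\ell_p$ norm for every irrational $p>1$, and that the number of centroids needed is $2^dd!+O(d^3)$. On a bounded set, $O(d^3)$ centroids suffice. For example, for almost all $a_i\in(0,1)$ and $b_i\in(2,3)$, every function on the unit square has the form

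$$f(x,y)=\sum_{i=1}^{7}r_i\left((x+a_i)^{\sqrt2}+(y+b_i)^{\sqrt2}\right),\tag{1.2}$$

where no regularity is required of the $r_i$. Theorem 4.1 treats centroids with no three on a line and determines exactly which such sets work for a typical norm.

## 2. Cycles and symmetries

**Definition 2.1.** (see [11, 12]) *A cycle is a nonzero function $\mu:\mathbb R^d\to\mathbb R$ with finite support such that*

$$\sum_{\|x-c_i\|=t}\mu(x)=0\qquad\text{for all }t\ge0,\ i=1,\dots,k.\tag{2.1}$$

A closed path with distinct points, weighted by alternating signs, is a cycle for two centroids. Braess and Pinkus [6] used such objects to study interpolation by ridge functions. Ismailov [11] defined them for arbitrary inner functions and proved that their absence characterizes the representability of all functions. Ismayilova and Ismayilov [12] applied them to Euclidean RBF networks. Interpolation in $\ell_p$ norms was studied in [4, 8], but there the centroids are the data points themselves.

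Continuous inner functions without cycles on a cube are provided by Kolmogorov's superposition theorem [14] (see [11]). They are specially constructed, and can be made Lipschitz [9]. By a theorem of Vitushkin and Henkin [17], Kolmogorov's theorem cannot hold with continuously differentiable inner functions. We know of no earlier example of elementary inner functions, or of distances in a norm, without cycles on a cube of dimension at least two.

The first lemma is essentially the criterion of [11].

**Lemma 2.1.** *For $Q\subset\mathbb R^d$ the following are equivalent.*

*(a) No cycle is supported in $Q$.*

*(b) Every $f:Q\to\mathbb R$ equals $\sum_{i=1}^kr_i(\|x-c_i\|)$ for some functions $r_i$.*

*(c) The class $\mathcal G(g,C)$ interpolates arbitrary data on every finite subset of $Q$.*

*Proof.* In the vector space with basis $e(i,t)$, $1\le i\le k$, $t\ge0$, put $e_x=\sum_ie(i,\|x-c_i\|)$. Cycles are linear dependences among the $e_x$, and tuples $(r_i)$ are linear functionals. Hence (a) and (b) are equivalent.

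By [15], the functions $g(t/\sigma-\theta)$ span a dense subspace of $C[a,b]$ for every interval. They therefore span all functions on a finite subset of $\mathbb R$, so (b) implies (c). Finally, a cycle annihilates every network, so (c) implies (a). $\square$

Symmetries of the norm produce cycles, by a count of Følner type.

**Lemma 2.2.** *Let $H$ be a finite group of linear isometries of the norm. If $k<|H|$, then a cycle exists.*

*Proof.* The vectors $Ac_i$, $A\in H$, generate an $H$-invariant free abelian group $Z$ of some rank $r$. Choose $x_0$ so that the cosets $Ax_0+Z$ are distinct. Let $B\subset Z$ be a box of side $m$ with respect to a basis.

The set $X=\bigcup_AA(x_0+B)$ has $|H|m^r$ points. Since $\|A(x_0+b)-c_i\|=\|x_0+b-A^{-1}c_i\|$, each distance function takes at most $(m+O(1))^r$ values on $X$. For large $m$, the system (2.1) on $X$ has more unknowns than equations. $\square$

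The Euclidean norm has arbitrarily large finite isometry groups, so it has cycles for every finite $C$. In the opposite direction, we need to discard the cancellations in (2.1) that come from symmetry.

**Definition 2.2.** *Let $\mu$ be a cycle with support $X$, and let $H$ be as above. A vector $y$ is called active if, for some $i$,*

$$\nu_i(y):=\sum_{A\in H}\mu(c_i+A^{-1}y)\ne0.\tag{2.2}$$

Every active vector has the form $A(x-c_i)$ with $x\in X$. The function $\nu_i$ is constant on $H$-orbits and sums to zero over every sphere about the origin. This gives the following property.

(P) *For every active $y$ there is an active $y'\notin Hy$ with $\|y'\|=\|y\|$. In particular, $y\neq0$.*

## 3. Interpolation in the $\ell_p$ norm

In this section $\|x\|^p=\sum_l|x_l|^p$, where $p>1$ is irrational. The group $H$ consists of the $2^dd!$ signed permutations, and $\lambda=2d-1$.

We use Kirby's form of Ax's theorem [3]. For $B\subset\mathbb R$, consider the square systems
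$$P_j(t_1,\dots,t_m,e^{t_1},\dots,e^{t_m})=0,\qquad j=1,\dots,m,$$
where the $P_j$ are polynomials over $\mathbb Q(B)$. Let $\operatorname{ecl}(B)$ be the set of coordinates of their nonsingular real solutions. By [13, Theorems 1.1 and 1.2], the operator $\operatorname{ecl}$ is a pregeometry, and so defines independence and dimension. Moreover, if $K=\operatorname{ecl}(K)$, then every finite real tuple $t$ satisfies

$$\operatorname{trdeg}_KK(t,e^t)\ge\dim_{\mathbb Q}(t/K)+\dim_{\operatorname{ecl}}(t/K).\tag{3.1}$$

Here $\dim_{\mathbb Q}(t/K)$ is the dimension of the rational span of $t$ in $\mathbb R/K$.

Put $K=\operatorname{ecl}(\{p\})$. This is a countable field, and $t\in K$ if and only if $e^t\in K$. We call the centroids *generic* if their $kd$ coordinates are ecl-independent over $K$. These coordinates are then algebraically independent over $K$. By the implicit function theorem, the nongeneric tuples lie on countably many analytic hypersurfaces. Thus almost all centroids are generic.

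In the lemmas below the centroids are generic. We write $K(C)$ for the field generated over $K$ by their coordinates, and $\operatorname{td}$ for transcendence degree over $K(C)$. Then

$$\operatorname{td}(t,e^t)\ge\dim_{\mathbb Q}(t/K).\tag{3.2}$$

To see this, append the coordinates of the centroids to $t$ in (3.1). If this raises $\dim_{\mathbb Q}(t/K)$ by $r$, then the left side is at most $kd+\operatorname{td}(t,e^t)+r$, and the right side is at least $\dim_{\mathbb Q}(t/K)+r+kd$. The use of such inequalities for powers follows [5].

By a *primitive relation* we mean an equality $\sum_{j=1}^q\pm y_j^p=0$, with $y_j>0$ and $q\le2d$, in which no proper nonempty subsum vanishes. The rank of a multiplicative group $\Gamma$ *modulo* a field $F$ is the rank of $\Gamma/(\Gamma\cap F)$.

**Lemma 3.1.** *Given finitely many primitive relations, let $\Gamma$ be the group generated by all their ratios $y_j/y_1$. Then the rank $R$ of $\Gamma$ modulo $K$ is at most $\lambda\operatorname{td}\Gamma$.*

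*Proof.* Let $t$ be the tuple of logarithms of the ratios, and let $L$ be its rational span in the $K$-vector space $\mathbb R/K$. Then $\dim_{\mathbb Q}L=R$. Put $R_0=\dim_{\mathbb Q}(L\cap pL)$. Applying (3.2) to $(t,pt)$ gives

$$2R-R_0\le\operatorname{td}(t)+\operatorname{td}\Gamma+D,\tag{3.3}$$

where $D$ is the transcendence degree of $\{\gamma^p:\gamma\in\Gamma\}$ over $K(C)(\Gamma)$.

First we estimate $\operatorname{td}(t)$. Choose a basis $e_1,\dots,e_R$ of $L$ whose first $R_0$ elements span $L\cap p^{-1}L$. Expanding $pe_j$, $j\le R_0$, in this basis gives $K$-linear relations among the $e_j$. Their matrix contains a block $pI-M$, where $M$ is a rational $R_0\times R_0$ matrix. An irrational eigenvalue of $M$ has multiplicity at most $R_0/2$, so this block has rank at least $R_0/2$. Hence $\operatorname{td}(t)\le R-R_0/2$.

Next we estimate $D$. For a rational subspace $E\subset\mathbb R/K$, let $F(E)$ be generated over $K(C)(\Gamma)$ by all $e^u$ with $u+K\in E$. We start from $E=L\cap pL$, for which $F(E)$ is algebraic over $K(C)(\Gamma)$. Taking the relations one at a time, we add to $E$ the classes of $u_j=p\log(y_j/y_1)$. At the end $E=pL$.

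Suppose that a step raises $\dim E$ by $r\ge1$. Since $u_1=0$, we have $r\le\lambda$. Let $w_1,\dots,w_r$ represent a basis of the group generated by the $u_j$ in $(\mathbb R/K)/E$. The relation $\sum\pm e^{u_j}=0$ is then a Laurent polynomial equation over $F(E)$ in $e^{w_1},\dots,e^{w_r}$. Up to nonzero factors, its coefficients are proper subsums of the relation, so they do not vanish. Thus the transcendence degree rises by at most $r-1\le r(1-1/\lambda)$.

It follows that $D\le(R-R_0)(1-1/\lambda)$. Now (3.3) yields
$$\operatorname{td}\Gamma\ge\frac{R_0}2+\frac{R-R_0}{\lambda}\ge\frac R\lambda.\qquad\square$$

**Lemma 3.2.** *Let $F\subset\mathbb R$ be a field, and let $\xi,\eta\in\mathbb R$ be transcendental over $F$. Let $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n\in F$ be algebraically independent over $\mathbb Q$. Then the $2n$ numbers $\xi-\alpha_a$, $\eta-\beta_a$ generate a group of rank at least $2n-2$ modulo $F$. The rank is $2n$ if $\xi,\eta$ are algebraically independent over $F$.*

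*Proof.* The last assertion is unique factorization. For the first, let $\bar F\subset\mathbb C$ be the algebraic closure of $F$. Consider the group generated by $\bar F^*$ and the $\xi-\alpha_a$, and the group generated by $\bar F^*$ and the $\eta-\beta_a$. Both have rank $n$ modulo $\bar F$. It suffices to show that their intersection $U$ has rank at most $2$ modulo $\bar F$.

Assume the contrary. By Lüroth's theorem, $\bar F(U)=\bar F(\tau)$, where $\tau=\Phi(\xi)=\Psi(\eta)$ for nonconstant rational functions $\Phi,\Psi$. As functions of $\tau$, the elements of $U$ have altogether at least four distinct zeros and poles on the projective line. We may assume that three of them are $0,1,\infty$. All $\Phi$-preimages of the four points lie in $\{\alpha_1,\dots,\alpha_n,\infty\}$, and likewise for $\Psi$.

Write $\Phi=P/Q$ in lowest terms, and let $P_1,P_2,P_3$ be the monic scalar multiples of $P,Q,P-Q$ in any order. Their roots form disjoint subsets of $\{\alpha_a\}$. Any two of them are linearly independent, while all three are dependent. This dependence is the vanishing of integer polynomials in the $\alpha_a$, so it persists when all roots of $P_3$ are replaced by an arbitrary number $\gamma$.

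Thus $(t-\gamma)^{\deg P_3}$ lies in the span of $P_1,P_2$ for all $\gamma$, which forces $\deg P_3\le1$. Hence $\Phi$ is a Möbius transformation, and so is $\Psi$. The cross-ratio of four points of $\{\alpha_a\}\cup\{\infty\}$ then equals that of four points of $\{\beta_a\}\cup\{\infty\}$. This contradicts algebraic independence. $\square$

The next lemma says that symmetry can neutralize at most $|H|-1$ centroids. Let $\Lambda$ be the rational span of the coordinates of the centroids.

**Lemma 3.3.** *Let $k\ge|H|+n-1$, and let $x_0$ lie in the support $X$ of a cycle. Then there are $z\in x_0+\Lambda^d$ and $b^1,\dots,b^n\in\Lambda^d$ such that all $z-b^a$ are active and the $nd$ coordinates of the $b^a$ are algebraically independent over $K$.*

*Proof.* Each point of $x_0+\Lambda^d$ is uniquely of the form $x_0+\sum_iT_ic_i$ with rational $d\times d$ matrices $T_i$. Fix a translation-invariant total order on matrices, and order these points lexicographically by $(T_1,\dots,T_k)$.

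Put $X_A=AX\cap(x_0+\Lambda^d)$ for $A\in H$. For $y\in x_0+\Lambda^d$, the term of (2.2) indexed by $A$ is nonzero exactly when $y\in X_A-Ac_i$. For nonempty $X_A$ let $z_A=\max X_A$, and let $z$ be the largest $z_A$.

Let $S_i$ be the set of those $A$ for which $z_A$ and $z$ have the same first $i$ matrices. Then $H\supset S_0\supset\dots\supset S_k\ne\emptyset$. Hence $S_{i-1}=S_i$ for at least $k-|H|+1\ge n$ indices $i$.

For such an $i$, let $y$ be the largest element of $\bigcup_A(X_A-Ac_i)$. It is one of the points $z_A-Ac_i$ with $A\in S_{i-1}=S_i$. These points have distinct $i$-th matrices $T_i(z)-A$. So exactly one term of $\nu_i(y)$ is nonzero, and $y$ is active. Moreover,
$$z-y=Ac_i+\sum_{j>i}T'_jc_j$$
with rational matrices $T_j'$.

Take $n$ of these differences as the $b^a$. By their triangular form, their coordinates are linearly independent rational linear forms in the coordinates of the centroids. They are therefore algebraically independent over $K$. $\square$

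We can now prove the main result.

**Theorem 3.1.** *Let $d\ge2$, let $p>1$ be irrational, and put $n=d(d-1)(2d-1)+1$. In the $\ell_p$ norm the following hold.*

*1) If $k<2^dd!$, then every set of $k$ centroids has a cycle.*

*2) If $k\ge2^dd!+n-1$, then generic centroids have no cycle in $\mathbb R^d$.*

*3) If $k\ge n$, then generic centroids have no cycle in any set $Q$ such that all $Q-c_i$ lie in the cone $0<y_1<\dots<y_d$.*

*Thus assertions (b) and (c) of Lemma 2.1 hold on $\mathbb R^d$ in case 2), and on $Q$ in case 3).*

*Proof.* Part 1) is Lemma 2.2. For the other parts, suppose that $\mu$ is a cycle with support $X$, where $X\subset Q$ in case 3). We will find an active vector that violates (P).

*Step 1. A chain of fields.* We minimize a predimension, in the manner of Hrushovski [10]. In this proof, a *field* means a subfield of $\mathbb R$ that contains $K(C)$ and is algebraically closed in $\mathbb R$.

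Let $F_0$ be the smallest field containing the coordinates of the points of $X$. Let $Y$ be the finite set of absolute values of the nonzero coordinates of all $x-c_i$, $x\in X$. Given $F_j$, let $\Gamma_j$ be generated by the ratios of all primitive relations whose numbers lie in $Y\cap F_j$. For fields $F\subset F_j$ put
$$\delta(F)=\lambda\operatorname{td}F-\bigl(\text{rank of }\Gamma_j\cap F\text{ modulo }K\bigr).$$

This function is integer-valued and bounded below. Lemma 3.1 gives $\delta(F_j)\ge0$, while $\delta\le0$ on the smallest field. So if $\operatorname{td}F_j>0$, then $\delta$ attains its minimum at some field $F_{j+1}\subsetneq F_j$. By minimality, every field $F$ with $F_{j+1}\subset F\subset F_j$ satisfies

$$\text{rank of }\Gamma_j\cap F\text{ modulo }F_{j+1}\ \le\ \lambda(\operatorname{td}F-\operatorname{td}F_{j+1}).\tag{3.4}$$

The chain ends at a field $F_s$ with $\operatorname{td}F_s=0$. Since $K$ contains the positive roots of its positive elements, Lemma 3.1 gives $\Gamma_s\subset K$. Put $\Delta_j=\Gamma_jF_{j+1}^*$ for $j<s$, and $\Delta_s=K$.

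The *level* of a number in $F_0$ is the largest $j$ such that it lies in $F_j$. The *profile* of a vector is $(n_0,\dots,n_s)$, where $n_j$ counts its coordinates of level $j$. Profiles are invariant under $H$ and under translations from $\Lambda^d$. Choose $x_0\in X$ with lexicographically largest profile. Then no active vector has a larger one.

*Step 2. Choice of an active vector.* In case 2), take $z,b^1,\dots,b^n$ from Lemma 3.3. In case 3) we have $\nu_i(x_0-c_i)=\mu(x_0)$, so the conclusion of that lemma holds with $z=x_0$ and $b^a=c_a$. The active vectors $y^a=z-b^a$ have the profile of $x_0$.

Let $j(l)$ be the level of $z_l$. Call an index $a$ *bad* for a pair $l<m$ if one of the following holds:

- $y^a_l\in\Delta_{j(l)}$;
- $y^a_m\in\Delta_{j(m)}$;
- $j(l)=j(m)$, $y_m^a\ne0$ and $y^a_l/y^a_m\in\Delta_{j(l)}$.

We claim that each pair has at most $2\lambda$ bad indices.

*Case 1: $j(l)\ne j(m)$.* If $j=j(l)<s$, the numbers $z_l-b_l^a$ are multiplicatively independent modulo $F_{j+1}$. Apply (3.4) to the smallest field containing $F_{j+1}$ and $z_l$. It shows that at most $\lambda$ of these numbers lie in $\Delta_j$. If $j(l)=s$, at most one of them lies in $K$. The same bounds hold for $m$.

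*Case 2: $j(l)=j(m)=j<s$.* Let $F$ be the smallest field containing $F_{j+1},z_l,z_m$, and let $e\in\{1,2\}$ be its transcendence degree over $F_{j+1}$. Suppose that there are $q$ bad indices. For each of them select one of $y_l^a$, $y_m^a$, $y_l^a/y_m^a$ that lies in $\Delta_j$.

By (3.4), the selected numbers generate a group of rank at most $e\lambda$ modulo $F_{j+1}$. By Lemma 3.2, this rank is $q$ if $e=2$, and at least $q-2$ if $e=1$. Hence $q\le\max(2\lambda,\lambda+2)=2\lambda$.

*Case 3: $j(l)=j(m)=s$.* A bad index gives an equation
$$\alpha(z_l-b_l^a)+\beta(z_m-b_m^a)=\gamma,\qquad\alpha,\beta,\gamma\in K,\quad(\alpha,\beta)\ne(0,0).$$
From three such equations we could eliminate $z_l$ and $z_m$, contradicting the algebraic independence of the coordinates of the $b^a$. So at most two indices are bad.

This proves the claim. Since $\binom d2\cdot2\lambda=n-1$, some index $a$ is bad for no pair. Put $y=y^a$. Its coordinates are nonzero, because $0\in\Delta_s$.

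*Step 3. The contradiction.* Let $y'$ be an active vector with

$$\sum_l|y_l|^p-\sum_l|y'_l|^p=0.\tag{3.5}$$

We show by induction on $j$ that the coordinates of level $j$ of $y$ and $y'$ agree up to order and signs. Assume this for all smaller levels, and cancel the corresponding terms of (3.5). Split the remaining nonzero terms into primitive relations. Their numbers lie in $Y\cap F_j$, so all ratios within a relation belong to $\Gamma_j$.

Let $y_l$ have level $j$. Its relation contains no number of higher level, since $y_l\notin\Delta_j$. It contains no other coordinate $y_m$ of $y$, since $y_l/y_m\notin\Delta_j$. So it consists of $|y_l|$ and at least one coordinate of $y'$ of level $j$.

By the maximality of the profile, $y'$ has no more coordinates of level $j$ than $y$ has. Therefore each of these relations has exactly two terms, and together they use all coordinates of $y'$ of level $j$. This completes the induction.

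We conclude that $y'\in Hy$, which contradicts (P). $\square$

Representation (1.2) is part 3) with $d=2$ and $c_i=(-a_i,-b_i)$.

**Remark 3.1.** Superpositions with fixed $C^1$ inner functions and continuous outer functions are nowhere dense in the space of continuous functions on a cube [17]. So, for the centroids in part 2) and a cube avoiding them, some continuous function has a positive approximation error although no cycle exists. The error formula of [2] therefore has no extension to arbitrarily many centroids in these norms.

**Remark 3.2.** We have not determined whether exactly $2^dd!$ centroids suffice. The existence of a finite set of centroids without cycles also remains open for rational $p>1$, $p\neq2$.

## 4. Interpolation in a typical norm

The norms on $\mathbb R^d$, with the uniform distance on the Euclidean unit sphere, form a Baire space. A property holds for a *typical* norm if it holds outside a meagre set.

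Call a norm $N$ *round* if it is smooth off the origin and $N^2$ has positive definite Hessian there. Round norms are dense. They remain round under even homogeneous smooth perturbations that are $C^2$-small on the sphere.

In this section $H=\{\pm I\}$, and $K$ denotes the field generated over $\mathbb Q$ by the coordinates of the centroids. Put $k^*=k-1$ if $C$ is symmetric about one of its own points, and $k^*=k$ otherwise.

The idea that the unit sphere of a typical norm avoids overdetermined configurations comes from Matoušek [16] and Alon, Bucić and Sauermann [1]. We need it in the following form.

**Lemma 4.1.** *For a typical norm, the coordinates of any $m$ pairwise nonparallel unit vectors have transcendence degree at least $m$ over $K$.*

*Proof.* A tuple $u=(u_1,\dots,u_m)$ of smaller transcendence degree lies on one of countably many real algebraic sets of dimension less than $m$. Hence all such tuples of pairwise nonparallel nonzero vectors are covered by countably many compact sets $Z$ with two properties. First, $Z$ lies in a smooth manifold of dimension less than $m$. Second, the sets of lines $V_j=\{\mathbb Ru_j:u\in Z\}$ are compact and pairwise disjoint.

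Fix $Z$. The norms $N$ with $N(u_1)=\dots=N(u_m)=1$ for some $u\in Z$ form a closed set. We show that it has empty interior.

Let $N$ be round. Choose smooth functions $\psi_j$ on the projective space, equal to $1$ on $V_j$ and to $0$ on the other $V_l$. For small $s\in\mathbb R^m$, the function $N\cdot(1+\sum s_j\psi_j)$ is a round norm. It belongs to our closed set only if the point $((1+s_j)^{-1})_j$ lies in the image of $Z$ under $u\mapsto(N(u_j))_j$. This image has measure zero. $\square$

**Lemma 4.2.** *Suppose that no three centroids are collinear and $k^*\ge2d+1$. Let $x_0$ lie in the support $X$ of a cycle, and let $W$ be the set of active vectors in $x_0+K^d$. Then $|W|\ge2d+1$, and every line misses at least three points of $W$.*

*Proof.* Put $X_\pm=(\pm X)\cap(x_0+K^d)$. On this coset the two terms of $\nu_i$ are supported on $X_+-c_i$ and $X_-+c_i$. If $X_-$ is empty, then all $x_0-c_i$ are active, and the lemma follows. Assume that $X_-\ne\emptyset$.

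Given a line $\ell$, choose a linear functional $\varphi$ that is constant on $\ell$ and takes each value at no more than two centroids. Order $\mathbb R^d$ lexicographically, using linear coordinates of which $\varphi$ is the first. Write $[v]=\max(v,-v)$.

Define $u,o$ by $\max X_+=u+o$ and $\max X_-=u-o$. The largest points of the two supports are $u\pm(o-c_i)$. Hence $u+[c_i-o]$ is active whenever $c_i\ne o$. Each such vector comes from at most two centroids. If there were at most $d$ of these vectors, then $C$ would have $2d+1$ points and be symmetric about $o\in C$, contrary to $k^*\ge2d+1$.

So we have at least $d+1$ active vectors greater than $u$. The minima of $X_\pm$ give in the same way at least $d+1$ active vectors $u'-[c_i-o']$ smaller than a point $u'\le u$. Thus $|W|\ge2d+2$.

If $\varphi(\ell)<\varphi(u)$, then $\ell$ misses the first family. If $\varphi(\ell)>\varphi(u')$, it misses the second. Otherwise $\varphi(\ell)=\varphi(u)=\varphi(u')$. In this case the at least three centroids with $\varphi(c_i)\ne\varphi(o)$ give two vectors of the first family off $\ell$. The second family gives two more. $\square$

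**Theorem 4.1.** *Let $C\subset\mathbb R^d$, $d\ge2$, be a finite set with no three collinear points.*

*1) If $k^*\ge2d+1$, then a typical norm has no cycle in $\mathbb R^d$.*

*2) If $k^*\le2d$, then all norms in an open dense set have a cycle.*

*Proof.* 1) Take a norm as in Lemma 4.1, and suppose that it has a cycle with support $X=\{x^1,\dots,x^q\}$. Put $F_0=K$ and $F_j=F_{j-1}(x^j)$. Let $e_j\le d$ be the transcendence degree of $F_j$ over $F_{j-1}$, and let $T=\sum e_j$. Let $m\ge1$ be the number of lines through the origin spanned by active vectors. We first show that $m>2T$.

Let $e_j\ge1$, and let $W$ be the set of Lemma 4.2 for $x^j$. Call $w\in W$ *old* if the line $\mathbb Rw$ is defined over $F_{j-1}$, and *new* otherwise. Two distinct parallel vectors of $W$ are old, since their difference lies in $K^d$. So the new vectors span distinct lines, which are defined over $F_j$ but not over $F_{j-1}$.

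If no vector is old, there are at least $2d+1\ge2e_j+1$ new ones. An old vector confines $x^j$ to a line defined over $F_{j-1}$, so in its presence $e_j=1$. Two nonparallel old vectors would give $e_j=0$. Hence all old vectors lie on one line, and by Lemma 4.2 at least $3=2e_j+1$ vectors are new. Summing over $j$ gives $m>2T$.

Join two of the $m$ lines if they contain active vectors of equal norm. By (P), this graph has no isolated vertex, so it has at most $m/2$ components. Within a component, the norms of all active vectors are $F_q$-multiples of a single number. Therefore unit vectors on the $m$ lines have transcendence degree at most $T+m/2<m$ over $K$. This contradicts Lemma 4.1.

2) First let $k\le2d$. Adding centroids, we may assume that $k=2d$. Fix a point $x_0$ off the lines through two centroids, and put $v_i=x_0-c_i$. Let $N$ be a round norm and $\ell_i=DN(v_i)$. By strict convexity, the $\ell_i$ are pairwise linearly independent. After a small perturbation of $N$, we also have $\ell_i(v_j)\ne0$ for all $i,j$.

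We can then choose $h_i\in\ker\ell_i$ so that the $2^k$ sums $\sum\varepsilon_ih_i$, $\varepsilon\in\{\pm1\}^k$, are distinct modulo each line $\mathbb Rv_j$. For $i<j$ choose $\xi_{ij}$ with
$$\ell_i(\xi_{ij})=-D^2N(v_i)(h_i,h_j),\qquad\ell_j(\xi_{ij})=-D^2N(v_j)(h_i,h_j).$$
For small $t>0$ put
$$x_\varepsilon=x_0+t\sum_i\varepsilon_ih_i+t^2\sum_{i<j}\varepsilon_i\varepsilon_j\xi_{ij}.$$
For every edge $\varepsilon\varepsilon'$ of the cube $\{\pm1\}^k$ in direction $i$, consider the equation

$$N(x_\varepsilon-c_i)=N(x_{\varepsilon'}-c_i).\tag{4.1}$$

By Taylor's formula, it holds up to $O(t^3)$. The lines spanned by the vectors $x_\varepsilon-c_i$ are separated by angles at least a constant multiple of $t$. We can therefore correct $N$ by bumps of height $O(t^3)$ and width comparable to $t$, so that (4.1) holds exactly. The correction is $O(t)$ in $C^2$, so the norm remains round. Now $\mu(x_\varepsilon)=\prod_i\varepsilon_i$ is a cycle.

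It remains to make this cycle stable. System (4.1) has $k2^{k-1}=d2^k$ equations in the $d2^k$ coordinates of the points. Orient the edges of the cube along an Euler circuit, so that $d$ edges enter each vertex. For the directions $i$ of the edges entering $\varepsilon$, choose linearly independent vectors $\zeta_{\varepsilon,i}\perp x_\varepsilon-c_i$. This is possible because the $d$ hyperplanes involved are distinct. For the other directions put $\zeta_{\varepsilon,i}=0$.

Perturb the norm so that its value at each $x_\varepsilon-c_i$ is unchanged and its gradient there changes by $s\zeta_{\varepsilon,i}$. The Jacobian determinant of (4.1) becomes a polynomial in $s$. Its leading coefficient is, up to sign, a product of nonzero $d\times d$ determinants. So for small $s\ne0$ the solution is nondegenerate. It has nonzero Brouwer degree, and hence persists, with distinct points near $x_0$, for all norms sufficiently close to this one.

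Finally, let $k=2d+1$ and let $C$ be symmetric about $o\in C$. The construction above gives a cycle $\mu$ for $C\setminus\{o\}$, supported in a small ball that does not contain $o$. Then $\mu(x)-\mu(2o-x)$ is a cycle for $C$. $\square$

**Remark 4.1.** The proof of Lemma 4.1 applies equally to the space of round norms with the $C^\infty$ topology. Hence there are smooth norms, arbitrarily close to the Euclidean norm, in which every function on $\mathbb R^d$ is a sum of $2d+1$ radial functions with fixed centroids.
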